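# Rounding without Compactness: Mixed-Integer Control under a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation theory of mixed-integer optimal control rests on compactness: rounded controls converge weakly, and therefore their states converge in norm. We show that a maximum principle can replace compactness. Consider a monotone system on $N$ cells, linear or not, that satisfies a cellwise maximum principle with defect $\eta$, and let $\delta$ bound the effect of a single cell on the state. Then every relaxed control can be rounded with uniform state error at most $\frac12(\delta+3\eta)(1+\log_2N)$. For finite monotone contractive systems, the bound holds with $\eta=0$ and arbitrary modes. The logarithm is necessary up to a factor $\log\log\log N$, and it disappears for variational systems.

We apply this to elliptic equations that switch between bounded sources, among which there is a smallest and a largest. For Bellman equations with constant coefficient matrices and ellipticity constants $\nu\le\Lambda$, it can happen that all weak-\* convergent roundings fail to approximate the state. We prove that the relaxation is nevertheless exact, with order $\min\{2,1+(d-1)\nu/\Lambda\}$ in the mesh size $h$ up to logarithms. This exponent is optimal for Pucci's equation. For uniformly elliptic variational equations in divergence form with measurable coefficients, we obtain the optimal uniform orders $h^2$ for $d\ge3$ and $h^2\log(1/h)$ for $d=2$.

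**Key words.** Mixed-Integer PDE-Constrained Optimization, Maximum Principle, Discrepancy, Bellman Equations

**AMS subject classifications.** 49M20, 90C11, 35B50, 35J60, 11K38

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain, partitioned into cells $S_1,\dots,S_N$ of positive measure and diameter at most $h$. We study the Mixed-Integer Optimal Control Problem (MIOCP)

$$
\text{(BC)}\qquad \min_{y,\omega}J(y)\quad\text{s.t.}\quad A(y)=\sum_{i=1}^M\omega_if_i,\quad \sum_{i=1}^M\omega_i=1,\quad \omega\in\{0,1\}^M\text{ constant on each cell},
$$

where $A$ is a possibly nonlinear elliptic operator with zero Dirichlet data. Its relaxation is

$$
\text{(RC)}\qquad \inf_{y,\alpha}J(y)\quad\text{s.t.}\quad A(y)=\sum_{i=1}^M\alpha_if_i,\quad \sum_{i=1}^M\alpha_i=1,\quad \alpha\in[0,1]^M\text{ measurable}.
$$

We call $\omega$ a binary control and $\alpha$ a relaxed control. The question is how much is lost by requiring integrality on a given grid.

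For time-dependent problems, Sum-Up Rounding (SUR) keeps the integrated control deviation at the size of one time step [18], with the tight constant $\sum_{l=2}^M1/l$ [7]. Manns and Kirches [12] transfer SUR to several dimensions by ordering the cells suitably, for example along a space-filling curve. They prove $\omega\rightharpoonup^*\alpha$ under refinement and deduce convergence of the states from a compact embedding. Kirches, Manns and Ulbrich [8] develop this argument for general compact solution operators and add rates for the controls. Manns [11] incorporates regularizers.

In this theory the rounding does not use the state equation. It therefore needs weakly convergent controls to produce convergent states. This property fails for fully nonlinear equations, see Proposition 5.5.

Algorithm 1.1 rounds by means of the state instead. It encodes a control by a vector $x\in[0,1]^N$ with state $y(x)$. Each undecided cell is assigned a small random target deviation, and moves until it meets the target or reaches a bound. We show that the maximum principle drives at least half of these cells to a bound on average.

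**Algorithm 1.1** Rounding by random targets

> **Input:** $x\in[0,1]^N$, a level $r>0$, points $s_j\in S_j$
>
> **while** $F:=\{j:0<x_j<1\}\ne\emptyset$ **do**
>
> 1. Draw $q\in\{-r,r\}^F$ uniformly.
> 2. Find $z\in[0,1]^N$ that equals $x$ outside $F$ and solves the complementarity problem (3.1).
> 3. If $z$ has at most $|F|/2$ fractional entries, set $x\leftarrow z$.
>
> **end while**

Fixing a constant fraction of the variables per round is the partial coloring method of Beck [2] and Spencer [19]. Rothvoss [16] obtains partial colorings by projecting a random point. Without further structure, $N$ variables of influence $\delta$ can force an error of order $\delta\sqrt N$ [19], and the purification bound for nonlinear Lipschitz games has order $\delta\sqrt{N\log N}$ [1]. Determinant estimates give logarithmic bounds for matrices with small minors [6]. They offer another route to the linear Example 2.2, but do not apply to nonlinear systems. For Markov decision processes, purification is known in atomless models [4], and [15] bounds the loss in a single expected return by curvature estimates.

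**Contribution.** Our main result, Theorem 3.2, bounds the uniform rounding error of every monotone system with a maximum principle (Definition 2.1) by the cost of one cell times $\log N$. Theorem 3.4 does the same for finite monotone contractive systems in which the modes switch the operator itself. Theorem 3.5 shows that the logarithm is almost optimal, and Theorem 4.2 removes it for variational systems. We know of no earlier bound of this kind for nonlinear systems.

For the equations of Assumption 5.1, Theorems 5.3 and 5.4 determine the worst-case order of the uniform state error. The order is exact for variational equations in divergence form, and exact up to one logarithm otherwise. The upper bounds need no ordering, nesting or shape regularity of the cells, and no regularity of $\alpha$.

**Structure of the remainder.** Section 2 defines the cost of one cell. Section 3 contains the general rounding theorems and the lower bound. Section 4 treats variational systems and their relation to SUR. Section 5 applies the results to elliptic equations, and Section 6 compares (BC) and (RC) under pointwise state constraints. Section 7 concludes.

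**Notation.** $B(\Omega)$ is the space of bounded real functions on $\Omega$, and $\|\cdot\|$ is the supremum norm. Inequalities between vectors or functions are pointwise. We write $t^+=\max\{t,0\}$, $\chi_S$ for the indicator of $S$, $\lambda$ for the Lebesgue measure, and $a:X=\operatorname{tr}(aX)$.

## 2. What does one cell cost?

In the following definition, $\Omega$ may be any set that is partitioned into nonempty cells $S_1,\dots,S_N$.

**Definition 2.1** (Monotone system with a maximum principle). *Let $\delta,\eta\ge0$. A continuous map $y:[0,1]^N\to B(\Omega)$ is a **$(\delta,\eta)$-system** if the differences $v=y(x')-y(x)$ have two properties.*

1. *If $x'$ arises from $x$ by increasing one entry, then*
$$0\le v\le\delta.\tag{2.1}$$
2. *For all $x$ and $x'$,*
$$\sup_\Omega v\le\eta+\max\Big(\{0\}\cup\big\{\inf\nolimits_{S_j}v:\ x'_j>x_j\big\}\Big).\tag{2.2}$$

Thus $\delta$ is the response to one cell. Condition (2.2) says that the state rises most on a cell where the control has risen. The defect $\eta$ accounts for the variation of $v$ within that cell.

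**Example 2.2.** Let $L\in\mathbb R^{N\times N}$ be a nonsingular M-matrix with nonnegative row sums, and let the cells be the indices. Then $y(x)=L^{-1}x$ is a $(\delta,0)$-system with $\delta=\max_j(L^{-1})_{jj}$.

Indeed, let $m$ be the maximum in (2.2) and $I=\{i:v_i>m\}$. Then $L_{II}(v-m)_I\le0$. Since $L_{II}^{-1}\ge0$, the set $I$ is empty. This proves (2.2), and (2.1) follows. No symmetry is needed.

To place (RC) in this framework, suppose that
$$f_i\in L^\infty(\Omega),\qquad f_1\le f_i\le f_M,\qquad f_1<f_M\quad\text{a.e.}\tag{2.3}$$
Fix a relaxed control $\alpha$. For $x\in[0,1]^N$, define the source $f^x$ on $S_j$ by piecewise linear interpolation in $x_j$ between
$$f_1\ \text{ at }x_j=0,\qquad \sum_i\alpha_if_i\ \text{ at }x_j=\tfrac12,\qquad f_M\ \text{ at }x_j=1.\tag{2.4}$$
Then $f^x|_{S_j}$ is nondecreasing in $x_j$. The center of the cube represents $\alpha$ exactly, and every vertex represents a binary control.

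## 3. Rounding under a maximum principle

### 3.1. The general estimate

We first analyze one round of Algorithm 1.1.

**Lemma 3.1** (Halving). *Let $y$ be a $(\delta,\eta)$-system and $r>(\delta+\eta)/2$. Let $x\in[0,1]^N$, and let $F\neq\emptyset$ index its fractional entries. Then there is $z\in[0,1]^N$ that equals $x$ outside $F$, has at most $|F|/2$ fractional entries, and satisfies $\|y(z)-y(x)\|\le r+\eta$.*

*Proof.* Fix $s_j\in S_j$ and put $u_j(z)=(y(z)-y(x))(s_j)$. For $q\in\{-r,r\}^F$, consider the map
$$z_j\mapsto\operatorname{proj}_{[0,1]}\big(z_j+q_j-u_j(z)\big),\qquad j\in F,$$
on the set of $z\in[0,1]^N$ that equal $x$ outside $F$. By Brouwer's theorem it has a fixed point $z=z^q$. For $j\in F$, this point satisfies
$$z_j>0\ \Rightarrow\ u_j(z)\le q_j,\qquad\quad z_j<1\ \Rightarrow\ u_j(z)\ge q_j.\tag{3.1}$$

If $z_j>x_j$, then $j\in F$ and $u_j(z)\le r$. Hence (2.2) gives $y(z)-y(x)\le r+\eta$. If $z_j<x_j$, then $u_j(z)\ge-r$, so (2.2) also gives $y(x)-y(z)\le r+\eta$. Thus every $z^q$ satisfies the error bound.

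Fix $j\in F$. Let $q,q'$ agree except that $q_j=-r$ and $q'_j=r$, and write $z=z^q$, $z'=z^{q'}$. We claim that $z_j$ and $z'_j$ are not both fractional. Otherwise (3.1) yields
$$u_j(z')-u_j(z)=2r.\tag{3.2}$$
Let $z''$ be $z'$ with its $j$-th entry replaced by $\min\{z_j,z_j'\}$. By (2.1),
$$y(z')-\delta\le y(z'')\le y(z').$$
If $z''_i>z_i$, then $i\in F\setminus\{j\}$, $z'_i>0$ and $z_i<1$. Therefore
$$u_i(z'')\le u_i(z')\le q_i\le u_i(z).$$
Now (2.2) gives $y(z'')-y(z)\le\eta$. Hence $y(z')-y(z)\le\delta+\eta<2r$, which contradicts (3.2).

Consequently, each $j\in F$ is fractional in $z^q$ for at most half of all $q$. The average number of fractional entries is at most $|F|/2$, so some $q$ has the required property. ∎

**Theorem 3.2** (Rounding theorem). *Let $y$ be a $(\delta,\eta)$-system and $x\in[0,1]^N$. Then there is $w\in\{0,1\}^N$ that keeps the integral entries of $x$ and satisfies*
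$$\|y(w)-y(x)\|\le\tfrac12(\delta+3\eta)(1+\log_2N).$$

*Proof.* After at most $1+\lfloor\log_2N\rfloor$ applications of Lemma 3.1, no fractional entry remains. The total error is at most $(r+\eta)(1+\log_2N)$. Since there are finitely many vertices, we may let $r\downarrow(\delta+\eta)/2$. ∎

### 3.2. Arbitrary modes in finite systems

If each cell carries a single unknown, the modes need not be ordered, and they may change the operator.

**Assumption 3.3.** *For $j\le N$ and $i\le M$, the function $T_{j,i}:\mathbb R^N\to\mathbb R$ is nondecreasing and $\gamma$-Lipschitz in the maximum norm, where $\gamma<1$. A relaxed control $\alpha$ consists of probability vectors $\alpha_1,\dots,\alpha_N\in\mathbb R^M$. Its state $y(\alpha)$ is the unique solution of*
$$y_j=T^\alpha_j(y):=\sum_{i=1}^M\alpha_{j,i}T_{j,i}(y),\qquad j=1,\dots,N.$$
*The number $\delta$ bounds $\|y(\alpha)-y(\alpha')\|$ whenever $\alpha$ and $\alpha'$ differ in one cell only.*

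This covers contractive monotone schemes with switched diffusion, drift or obstacles. It also covers discounted Markov decision processes, where $\alpha$ is a stationary randomized policy and $y(\alpha)$ is its value function.

**Theorem 3.4.** *Under Assumption 3.3, every relaxed control $\alpha$ admits a binary control $\omega$ such that $\omega_{j,i}=0$ whenever $\alpha_{j,i}=0$, and*
$$\|y(\omega)-y(\alpha)\|\le\tfrac12\delta\,(1+\log_2N).$$

*Proof.* Iterating a monotone contraction $T$ shows that its fixed point lies below every $y$ with $T(y)\le y$, and above every $y$ with $T(y)\ge y$. We use this repeatedly.

Let $r>\delta/2$ and $y^0=y(\alpha)$. Let $T_j^-$ and $T_j^+$ be the minimum and maximum of $T_{j,i}$ over the support of $\alpha_j$. For $q\in\{-r,r\}^N$, let $y^q$ be the fixed point of the monotone contraction with components
$$y\mapsto\max\big\{T_j^-(y),\ \min\{y_j^0+q_j,\ T_j^+(y)\}\big\}.$$
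Comparison with $y^0\pm r$ gives $\|y^q-y^0\|\le r$.

Since $T_j^-(y^q)\le y_j^q\le T_j^+(y^q)$, we have $y^q=y(\beta^q)$ for a relaxed control $\beta^q$ supported in the support of $\alpha$. We choose $\beta_j^q$ to be a unit vector unless both inequalities are strict. In the strict case, $y_j^q=y_j^0+q_j$.

Let $q\le q'$ differ exactly at $j$, with states $y\le y'$ and controls $\beta,\beta'$. Suppose that neither $\beta_j$ nor $\beta_j'$ is a unit vector, so that $y_j'-y_j=2r$. For each $k\ne j$ there is $\theta_k\in\{\beta_k,\beta_k'\}$ with
$$T_k^\theta(y)\le y_k,\qquad y_k'\le T_k^\theta(y').$$
It is chosen as follows.

- If $y_k=y_k'$, take $\beta_k$.
- If $y_k<y_k'$ and $y_k<y_k^0+q_k$, then $y_k=T_k^+(y)$. Take $\beta_k'$.
- In the remaining case, $y_k'>y_k^0+q_k$, so $y_k'=T_k^-(y')$. Take $\beta_k$.

Complete $\theta$ at $j$ by $\beta_j$ or by $\beta_j'$. Comparison gives $y\ge y(\theta,\beta_j)$ and $y'\le y(\theta,\beta_j')$. Hence $2r\le\delta$, a contradiction.

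As in Lemma 3.1, some $\beta^q$ has at most half as many fractional cells as $\alpha$. We iterate and let $r\downarrow\delta/2$. ∎

### 3.3. The logarithm cannot be removed

The next construction gains a fixed error at each level of a recursion. This pattern is borrowed from the counterexample to the three permutations conjecture [14]. Here the gain comes from the impossibility of alternating signs around an odd cycle.

**Theorem 3.5.** *There is $c>0$ such that, for infinitely many $N$, there is a system as in Assumption 3.3 with $\delta=4$ and two modes $T_j\pm1$ that has the following properties. It is a $(4,0)$-system in the weights of the modes $T_j+1$. For $\alpha\equiv(\frac12,\frac12)$, every binary control satisfies*
$$\|y(\omega)-y(\alpha)\|\ge c\,\frac{\log N}{\log\log\log N}.$$

*Proof.* Let $m\ge3$ be odd and $\beta=(1-3^{-m})^{-1}$. For $z\in\mathbb R^m$, with indices modulo $m$, put
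$$(Hz)_a=\sum_{l\ge0}3^{-l}z_{a+l},\qquad\text{so that}\qquad (Hz)_a=z_a+\tfrac13(Hz)_{a+1}.$$

*Step 1: a majority function.* Let $z\in\{0,\pm1\}^m$ have positive sum. Then for some entry $z_a=1$, the next nonzero entry in cyclic order is also $1$. If their distance is $l\geq1$, then
$$(Hz)_a\ge1+\tfrac123^{-l}.\tag{3.3}$$
For $\sigma\in\Sigma:=\{\pm1\}^m\cup\{0\}$, let $g(\sigma)$ be the sign of $\sum_a\sigma_a$. Following McShane's extension formula [13], define
$$\Phi(t)=\min_{\sigma\in\Sigma}\Big[g(\sigma)+\max_a(t-H\sigma)_a^+\Big].$$
Then $\Phi(t')-\Phi(t)\le\max_a(t_a'-t_a)^+$. If $g(\sigma')>g(\sigma)$, then (3.3) applies to $z=(\sigma'-\sigma)/(g(\sigma')-g(\sigma))$. It follows that $\Phi(H\sigma')=g(\sigma')$ for all $\sigma'\in\Sigma$.

*Step 2: the recursion.* We define continuous maps $u^k:[-1,1]^{m^k}\to\mathbb R^{m^k}$ and $\mu^k:[-1,1]^{m^k}\to\mathbb R$, starting from $u^0(p)=\mu^0(p)=p$. Split $p\in[-1,1]^{m^{k+1}}$ into blocks $p^1,\dots,p^m$ and set
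$$t=H\big(\mu^k(p^a)\big)_a,\qquad u^{k+1}(p)\big|_{\text{block }a}=u^k(p^a)+\tfrac13t_{a+1},\qquad \mu^{k+1}(p)=\Phi(t).$$
All these maps vanish at $p=0$.

Write $\Delta$ for the change of a quantity between two arguments $p,p'$. Put $P=\max_i(\Delta u_i^k)^+$ and $\gamma_k=1-(2/3)^k$. We prove three statements by induction.

- **(a)** $\Delta(u_i^k-p_i)\le\gamma_kP$ for all $i$, and $\Delta\mu^k\le P$.
- **(b)** If only $p_i$ changes and $\Delta p_i\ge0$, then $0\le\Delta u^k\le\beta^k\Delta p_i$.
- **(c)** At every vertex, $\mu^k\in\{\pm1\}$ and $\max_i\mu^ku_i^k\ge1+k/6$.

They hold for $k=0$. Note that (a) implies (2.2) with $\eta=0$: if $P>0$ is attained at $i$, then $\Delta p_i\ge(1-\gamma_k)P>0$. In particular, (a) implies monotonicity.

Assume the statements at level $k$. Let $P$ refer to level $k+1$, let $P_a$ be the level-$k$ quantity for block $a$, and put $e_a=\frac13\Delta t_{a+1}$. Either $P_a=0$, or $P_a+e_a$ is an entry of $\Delta u^{k+1}$. Hence
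$$\Delta t_a\le P_a+e_a\le\max\{P,e_a\}.$$
Maximizing over $a$ gives $\max_a\Delta t_a\le P$. Thus $\Delta\mu^{k+1}\le P$, $e_a\le P/3$ and $P_a+e_a\le P$. For $i$ in block $a$,
$$\Delta(u_i^{k+1}-p_i)\le\gamma_k(P_a+e_a)+(1-\gamma_k)e_a\le\gamma_{k+1}P.$$
This proves (a).

If only the entry $i$ of block $a$ increases, then $e_a=(\beta-1)\Delta\mu^k(p^a)\le(\beta-1)\beta^k\Delta p_i$. So $\Delta u_i^{k+1}\le\beta^{k+1}\Delta p_i$, and the maximum principle gives (b).

At a vertex, let $\sigma=(\mu^k(p^a))_a$. Then $\mu^{k+1}=g(\sigma)$. Apply (3.3) to $z=g(\sigma)\sigma$, for which $l=1$. It gives a block $a$ with $\sigma_a=g(\sigma)$ and $\frac13g(\sigma)t_{a+1}\ge\frac16$. This proves (c).

*Step 3: the equation.* Given $k$, take the least odd $m\ge3$ with $3^m\ge2k$, and let $N=m^k$. Then $\beta^k\le2$ by Bernoulli's inequality. Define
$$T_j(y)=\min_{p\in[-1,1]^N}\Big[u_j^k(p)-p_j+\gamma_k\max_i\big(y_i-u_i^k(p)\big)^+\Big].$$
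This function is nondecreasing and $\gamma_k$-Lipschitz. By (a), $u^k(p)=T(u^k(p))+p$. So $u^k(p)$ is the state for the modes $T_j\pm1$ with weights $(1\pm p_j)/2$.

By (b), one cell changes the state by at most $4$. By (c), every binary control has error at least $k/6$. Finally, $k\le\log N=k\log m=O(k\log\log k)$, which gives the claim. ∎

## 4. Variational systems and Sum-Up Rounding

If the state minimizes an energy, single switches suffice and the logarithm disappears. The argument combines energy minimization with the maximum principle, as is classical for Fekete points [17]. For quadratic energies, the local search is known in halftoning as direct binary search [10].

**Definition 4.1.** *A $(\delta,\eta)$-system is **variational** if there are finite nonzero measures $\mu_j$ on $S_j$ and a function $W:\{0,1\}^N\to\mathbb R$ such that, for all vertices $w,w'$,*
$$W(w)-W(w')\ge\sum_j(w_j-w_j')\int y(w')\,d\mu_j.$$

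Suppose, for example, that $y(w)$ minimizes $E(y)-\int f^wy\,d\lambda$ over a fixed set, with $f^w$ from (2.4). Then the inequality holds with $W(w)$ equal to minus the minimal value and $d\mu_j=(f_M-f_1)\chi_{S_j}\,d\lambda$. To see this, use $y(w')$ as a competitor for $y(w)$.

**Theorem 4.2.** *Let $y$ be a variational $(\delta,\eta)$-system and $x\in[0,1]^N$. Let $w$ be a vertex at which no single switch decreases*
$$D(w)=W(w)-\sum_jw_j\int y(x)\,d\mu_j.$$
*Then $\|y(w)-y(x)\|\le\delta+\eta$. In particular, this holds for a minimizer of $D$.*

*Proof.* Let $w'$ be $w$ with entry $j$ switched. If $w_j=1$, then
$$0\ge D(w)-D(w')\ge\int\big(y(w')-y(x)\big)\,d\mu_j.$$
By (2.1), $\inf_{S_j}(y(w)-y(x))\le\delta$. Since $w_j>x_j$ implies $w_j=1$, (2.2) gives $y(w)-y(x)\le\delta+\eta$. If $w_j=0$, the same argument gives $\inf_{S_j}(y(x)-y(w))\le\delta$, and (2.2) yields the other inequality. ∎

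For linear systems, this idea extends SUR with all $M\ge2$ modes. Let $G:L^\infty(\Omega)\to B(\Omega)$ be linear, and let $\langle\cdot\rangle_j$ be a mean with respect to a probability measure. Call $\omega$ a **sum-up equilibrium** for $\alpha$ if, on each cell $S_j$, the active mode maximizes
$$\Gamma_{j,k}=\big\langle G(\alpha_k-\chi_{\Omega\setminus S_j}\omega_k)\big\rangle_j$$
over $k$. For $Gg(t)=\int_0^tg$, with $\langle\cdot\rangle_j$ the value at the right end of the $j$-th interval, this is exactly the SUR rule.

**Proposition 4.3.** *Let $\delta,\eta\ge0$ and $\langle G\chi_{S_j}\rangle_j\le\delta$ for all $j$. Suppose that*
$$\sup Gg\le\eta+\max\big(\{0\}\cup\{\langle Gg\rangle_j:j\in\mathcal J\}\big)$$
*whenever $|g|\le1$, $g\ge0$ on the cells indexed by $\mathcal J$, and $g\le0$ elsewhere. Then every sum-up equilibrium satisfies*
$$\max_k\|G(\alpha_k-\omega_k)\|\le\delta\sum_{l=2}^M\frac1l+\eta\sum_{l=1}^{M-1}\frac1l.$$
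*An equilibrium exists if $G$ is symmetric in $L^2$ and the means are the cell averages.*

*Proof.* Put $u_k=G(\omega_k-\alpha_k)$ and $u_I=\sum_{k\in I}u_k$, and let $m_l=\max_{|I|=l}\sup u_I^+$. Note that $m_0=0$ and $\sum_ku_k=0$.

Let $|I|=l<M$, and let $S_j$ have active mode $i\in I$. The equilibrium condition gives $\langle u_i\rangle_j\le\langle u_k\rangle_j+\delta$ for all $k$. Averaging over $k\notin I$ yields
$$\langle u_I\rangle_j\le m_{l-1}+\langle u_i\rangle_j\le m_{l-1}+\delta-\frac{\langle u_I\rangle_j}{M-l}.$$
The source of $u_I$ is nonnegative on such cells and nonpositive on the others. Therefore
$$\frac{m_l}{M-l}\le\frac{m_{l-1}+\delta}{M-l+1}+\frac{\eta}{M-l}.$$
Summing over $l$ gives the claimed bound for $m_{M-1}$. The case $l=1$ gives it for $m_1$. Since $-m_{M-1}\le u_k\le m_1$, the estimate follows.

In the symmetric case, switching $S_j$ from mode $i$ to mode $k$ changes $\sum_l\int(\alpha_l-\omega_l)G(\alpha_l-\omega_l)\,d\lambda$ by $2\lambda(S_j)(\Gamma_{j,i}-\Gamma_{j,k})$. Hence every binary minimizer of this energy is an equilibrium. ∎

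For time integration, $\eta=0$ and $\delta$ is the largest step. The tight SUR constant of [7] is thus a consequence of the maximum principle. By Lemma 5.2 below, the proposition also applies to self-adjoint elliptic operators, where it needs no ordering of the cells.

## 5. State approximation for elliptic equations

**Assumption 5.1.** *Let $d\ge2$, $0<\nu\le\Lambda$ and $h\le\frac12$. The sources satisfy (2.3), and one of the following holds.*

**(D)** *$\Omega$ is a bounded Lipschitz domain and $A(y)=-\operatorname{div}a(s,\nabla y)$. The field $a$ is measurable in $s$, satisfies $a(s,0)=0$, and*
$$(a(s,\xi)-a(s,\xi'))\cdot(\xi-\xi')\ge\nu|\xi-\xi'|^2,\qquad|a(s,\xi)-a(s,\xi')|\le\Lambda|\xi-\xi'|.$$
*We put $n=d$.*

**(B)** *$\Omega$ is a bounded $C^{1,1}$ domain and $A(y)=-\max_{a\in\mathcal A}a:D^2y$. Here $\mathcal A$ is a nonempty compact set of symmetric matrices with eigenvalues in $[\nu,\Lambda]$. We put $n=1+(d-1)\nu/\Lambda$.*

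Every bounded source has a unique state, which is continuous on $\bar\Omega$. In case (D) it lies in $H_0^1(\Omega)$, by strong monotonicity and [5, Thm. 8.29]. In case (B) it lies in $W^{2,p}(\Omega)$ for all finite $p$ [21, Thm. 4.6]. If $\mathcal A$ contains all admissible matrices, (B) is *Pucci's equation*, and $n$ is the effective dimension known from its radial solutions [3]. We define
$$\rho_n(h)=\begin{cases}h^2,&n>2,\\ h^2\log(1/h),&n=2,\\ h^n,&n<2.\end{cases}$$

### 5.1. Upper bounds

The difference $v=y'-y$ of two states solves a linear equation $Lv=f'-f$ with measurable coefficients.

In case (D), write $a(s,\nabla y')-a(s,\nabla y)=\tau\nabla v+\zeta$ with $\zeta\perp\nabla v$ and $\tau\in[\nu,\Lambda]$. Then $L=-\operatorname{div}(b\nabla\,\cdot)$, where
$$b=\tau I+\frac{\zeta\otimes\nabla v-\nabla v\otimes\zeta}{|\nabla v|^2},$$
and $b=\nu I$ where $\nabla v=0$. In case (B), $L=-b:D^2$, where $b$ is a pointwise convex combination of maximizing matrices for $y$ and $y'$.

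We use the following standard facts about these operators. Constants depend only on $d,\nu,\Lambda,\Omega$.

- **(F1)** The weak maximum principle holds [5, Thms. 8.1, 9.1].
- **(F2)** If $u\ge0$ and $|Lu|\le1$ in a ball $B_{4R}\subset\Omega$, then $\sup_{B_R}u\le C(\inf_{B_R}u+R^2)$. This is the Harnack inequality of Moser and of Krylov and Safonov [9], see [5, Thms. 8.17, 8.18, 9.20, 9.22].
- **(F3)** Let $u\ge0$ and $|Lu|\le1$ in $\Omega$, with $u=m$ on $\partial\Omega$. Extend $\tilde u=\min\{u,m\}$ by $m$ outside $\Omega$. There is $p>0$ such that the $L^p$ mean of $\tilde u$ over any ball $B_R$ centered on $\partial\Omega$ is at most $C(\inf_{\Omega\cap B_R}u+R^2)$ [5, Thms. 8.26, 9.27].
- **(F4)** In case (D), let $0\le Lv\le\chi_S$ with zero boundary values. Then $\sup v\le\sup V$, where $-\nu\Delta V=\chi_{S^*}$ in $\Omega^*$ with zero boundary values. Here $S^*$ and $\Omega^*$ are concentric balls with the volumes of $S$ and $\Omega$ [20].

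**Lemma 5.2.** *Let $Lv=g$ with $|g|\le1$ and $v=0$ on $\partial\Omega$.*

1. *If $0\le g\le\chi_{S_j}$, then $0\le v\le C\rho_n(h)$.*
2. *If $g\le0$ outside $\bigcup_{j\in\mathcal J}S_j$, then $\sup v\le Ch^2+\max\big(\{0\}\cup\{\inf_{S_j}v:j\in\mathcal J\}\big)$.*

*Proof.* For the first claim, (F1) gives $v\ge0$. Define
$$Z_{h,R}(s)=\int_{|s|}^R\min\{t,\,h^nt^{1-n}\}\,dt.\tag{5.1}$$
This function is $C^{1,1}$, and $Z_{h,R}\le C\rho_n(h)$ for $R=\operatorname{diam}\Omega$. Its Hessian is $-I$ for $|s|<h$. For $|s|>h$, the Hessian has the radial eigenvalue $(n-1)h^n|s|^{-n}$ and $d-1$ eigenvalues $-h^n|s|^{-n}$.

In case (D), $-\Delta Z_{h,R}=d\chi_{B_h}$, and the claim follows from (F4). In case (B), the identity $\Lambda(n-1)=\nu(d-1)$ gives $-b:D^2Z_{h,R}\ge\nu d\chi_{B_h}$ for every admissible $b$. For $s_0\in S_j$ and $\Omega\subset B_R(s_0)$, (F1) therefore yields
$$v(s)\le Z_{h,R}(s-s_0)/(\nu d).\tag{5.2}$$

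For the second claim, we may assume $m:=\sup v>0$. By (F1), $m$ is also the supremum of $v$ over $\bigcup_{j\in\mathcal J}S_j$. Put $u=m-v\ge0$, and choose $j\in\mathcal J$ and $s_0\in S_j$ with $u(s_0)\le h^2$.

If $B_{8h}(s_0)\subset\Omega$, then (F2) gives $u\le Ch^2$ on $S_j$, so $m\le Ch^2+\inf_{S_j}v$. Otherwise, $s_0$ lies in a ball of radius $9h$ centered on $\partial\Omega$. Since $\Omega$ is Lipschitz, a fixed fraction of this ball lies outside $\Omega$. Then (F3) gives $m\le Ch^2$. ∎

**Theorem 5.3.** *Let Assumption 5.1 hold and put $K=\|f_M-f_1\|_{L^\infty}$. For every relaxed control $\alpha$, there is a cellwise constant binary control $\omega$ with*
$$\|y(\omega)-y(\alpha)\|\le CK\rho_n(h)\log(1/h).$$
*In case (D) with $a=\nabla_\xi\Psi$ for a potential $\Psi(s,\xi)$, the bound improves to $CK\rho_d(h)$. The constant depends only on $d,\nu,\Lambda,\Omega$.*

*Proof.* By (F1) and the barriers above, $\|y'-y\|\le C\|f'-f\|_{L^\infty}$ for any two states. Thus it suffices to consider small $h$.

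Assign each cell to one cube that it meets in a cubic lattice of mesh size $h$, and merge the cells assigned to the same cube. This gives at most $Ch^{-d}$ cells of diameter at most $(2+\sqrt d)h$. We round on the merged grid.

Let $y(x)$ be the state for the source (2.4). It depends continuously on $x$. By Lemma 5.2, it is a $(\delta,\eta)$-system with $\delta=CK\rho_n(h)$ and $\eta=CKh^2$. Theorem 3.2, applied at the center of the cube, gives the first bound.

If $a=\nabla_\xi\Psi$, the state minimizes $\int(\Psi(s,\nabla y)-\Psi(s,0)-fy)\,d\lambda$ over $H_0^1(\Omega)$. Theorem 4.2 then gives the second bound. ∎

### 5.2. Sharpness and the failure of weak convergence

**Theorem 5.4.** *Consider Pucci's equation on the unit ball with $f_1=0$ and $f_2=1$, and let $\kappa>0$. There are $c,h_0>0$ with the following property. If $h\le h_0$ and every cell contains a ball of radius $\kappa h$, then some cellwise constant relaxed control $\alpha$ satisfies*
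$$\|y(\omega)-y(\alpha)\|\ge c\rho_n(h)$$
*for all cellwise constant binary controls $\omega$.*

For $\nu=\Lambda$, this is the Poisson equation and $n=d$. So the variational bound in Theorem 5.3 is optimal, including its logarithm for $d=2$.

*Proof.* Write $\rho=\rho_n(h)$. Let $B_{\kappa h}(s_j)\subset S_j$, and let $y_j$ be the state for the source $\chi_{S_j}$. For Pucci's operator, the function (5.1) satisfies $A(Z_{h,R})=\nu d\chi_{B_h}$ exactly.

Let $0<r\le\frac14$ and $|s_j|\le1-r$. Comparison on $B_r(s_j)$ gives, for small $h$,
$$y_j(s_j)\ge Z_{\kappa h,r}(0)/(\nu d)\ge c(r)\rho\tag{5.3}$$
with $c(r)>0$.

Let $S_1$ contain the origin and put $c_1=c(\frac14)$, so that $y_1(s_1)\ge c_1\rho$. Estimate (5.2) with $s_0=0$ and $R=1$ gives
$$y_1\le C_1\rho\ \text{ in }\Omega,\qquad y_1(s)\le C_1r\rho\ \text{ for }|s|\ge1-2r.$$
Fix $r\le\frac14$ with $C_1r\le c_1/2$, and then $t\in(0,1]$ with $tC_1\le c(r)/2$. Assume $h\le r$. Choose $\alpha_2=t\chi_{S_1}$, whose state is $ty_1$ by homogeneity. Let $\omega$ be a binary control with error $e$.

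If $\omega_2=1$ on a cell with $|s_j|\le1-r$, then $y(\omega)\ge y_j$. Hence $e\ge c(r)\rho/2$ by (5.3).

Otherwise, all cells with $\omega_2=1$ lie in $\{|s|\ge1-2r\}$. On them, $y(\omega)\le tc_1\rho/2+e$. By (F1), this bound holds throughout $\Omega$. Evaluating at $s_1$ gives $tc_1\rho-e\le tc_1\rho/2+e$, so $e\ge tc_1\rho/4$. ∎

For Bellman equations, even the convergence in Theorem 5.3 cannot be obtained through weak approximation of the control.

**Proposition 5.5.** *Consider Pucci's equation with $\nu<\Lambda$, $f_1=-1$, $f_2=1$ and $\alpha\equiv(\frac12,\frac12)$, so that $y(\alpha)=0$. Every sequence of binary controls $\omega^{(k)}\rightharpoonup^*\alpha$ satisfies*
$$\liminf_{k\to\infty}y(\omega^{(k)})\ge\frac{\Lambda-\nu}{\Lambda(\Lambda+\nu)}\,(-\Delta)^{-1}1>0\quad\text{in }\Omega.$$

*Proof.* Let $f^{(k)}=\omega_2^{(k)}-\omega_1^{(k)}$ and $y=y(\omega^{(k)})$. Let $|X|_1$ be the sum of the absolute eigenvalues of $X$. The equation reads
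$$-\tfrac{\Lambda+\nu}2\Delta y=f^{(k)}+\tfrac{\Lambda-\nu}2|D^2y|_1.$$
Moreover, $1=|A(y)|\le\Lambda|D^2y|_1$ a.e. So the right-hand side is at least $f^{(k)}+\frac{\Lambda-\nu}{2\Lambda}$. Apply the positive operator $(-\Delta)^{-1}$. Since $f^{(k)}\rightharpoonup^*0$, compactness gives $(-\Delta)^{-1}f^{(k)}\to0$ uniformly. ∎

In particular, SUR fails here on every admissible grid sequence of [12]. Roundings whose states converge to $y(\alpha)$ cannot converge weakly to $\alpha$.

## 6. Approximation relationship of (BC) and (RC)

Since our estimates are uniform, they allow pointwise state constraints. Add $y_a\le y\le y_b$ on a set $\Omega_0\subset\Omega$ to both problems. Let $\operatorname{val}(\tau)$ be the infimum of (RC) under the tightened constraints $y_a+\tau\le y\le y_b-\tau$ on $\Omega_0$. Infeasible problems have the value $+\infty$.

**Theorem 6.1.** *Let Assumption 5.1 hold, and let $\varepsilon$ be the applicable bound from Theorem 5.3. Let $J$ be Lipschitz with constant $\ell$ in the supremum norm on the set of states. Then*
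$$\operatorname{val}(0)\le\min\text{(BC)}\le\operatorname{val}(\varepsilon)+\ell\varepsilon.$$
*In particular, without state constraints the gap between (BC) and (RC) is at most $\ell\varepsilon$.*

*Proof.* Every feasible point of (BC) is feasible for (RC). Conversely, round a relaxed control that satisfies the constraints tightened by $\varepsilon$. By Theorem 5.3, the result is feasible for (BC), and its objective is larger by at most $\ell\varepsilon$. ∎

**Corollary 6.2.** *In addition, let $A$ be linear and $J$ convex. Let some relaxed state $\hat y$ satisfy the constraints with margin $\sigma\ge\varepsilon$. Then (BC) is feasible, and*
$$0\le\min\text{(BC)}-\operatorname{val}(0)\le\Big(\ell+\frac{J(\hat y)-\operatorname{val}(0)}{\sigma}\Big)\varepsilon.$$

*Proof.* If $y$ is a feasible relaxed state, then $(1-\varepsilon/\sigma)y+(\varepsilon/\sigma)\hat y$ is a relaxed state with margin $\varepsilon$. Use the convexity of $J$ and Theorem 6.1. ∎

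In the worst case over Lipschitz objectives, the gap is at least of order $\rho_n(h)$. This follows by taking $J(y)=\|y-y(\alpha)\|$ with the grid-dependent $\alpha$ of Theorem 5.4.

## 7. Conclusion

Under a maximum principle, integrality costs at most a logarithmic multiple of the effect of one cell. The factor is unbounded in general and bounded for variational systems. This yields uniform state estimates with optimal exponents. It also proves exactness of the relaxation for Bellman equations, where weak approximation of the controls can fail.

Some questions remain open. The example in Theorem 3.5 is nonlinear, and we do not know whether a logarithm is needed for the nonsymmetric linear systems of Example 2.2. We also do not know whether the extra logarithm in Theorem 5.3 is needed for nonvariational equations. Finally, our constructions require solving the state equation, and we have not shown that they can match the linear running time of SUR.
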